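# Deterministic Pipage Rounding for Sums of Rank Functions under a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calinescu, Chekuri, Pál and Vondrák gave a $(1-1/e)$-approximation for maximizing a sum of weighted matroid rank functions under a matroid constraint. Their algorithm is randomized, and the potential that steers its pipage rounding is #P-hard to evaluate. We ask whether this class has an explicit potential, as coverage functions do, and show that it has one: evaluate their LP objective at $-\ln(1-y)/Z$ and average over a single Gamma variable $Z$. This gives a deterministic polynomial time algorithm with ratio exactly $1-1/e$. Earlier deterministic algorithms reach $1-1/e-\epsilon$ in time exponential in $1/\epsilon$.

The result holds for sums of monotone M$^\natural$-concave functions, given an oracle for each summand. It also holds for the dimension spanned by explicitly given subspaces over $\mathbb Q$ or a finite field, where we obtain a relaxation from non-commutative rank. Finally, we derandomize a Chernoff-type bound for many such functions with bounded singleton values.

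## 1 Introduction

Let $N$ be a set of $n$ elements, let $f:2^N\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$, and let $\mathcal M=(N,\mathcal I)$ be a matroid given by a membership oracle. We study the problem $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. Our objectives are built from the following functions.

**Weighted rank functions:** A matroid $(N,\mathcal X)$ and weights $w\ge0$ define $g(S)=\max\{w(I):I\subseteq S,\ I\in\mathcal X\}$. Sums of these functions are the subject of Calinescu, Chekuri, Pál and Vondrák [3]. They include coverage functions, so no constant ratio above $1-1/e$ is possible unless $P=NP$ [6].

**M$^\natural$-concave functions:** A function $g$ is M$^\natural$-concave if, for all $X,Y\subseteq N$ and $i\in X\setminus Y$, the sum $g(X)+g(Y)$ is at most $g(X-i)+g(Y+i)$, or at most $g(X-i+j)+g(Y+i-j)$ for some $j\in Y\setminus X$. Weighted rank functions are examples, and Shioura [21] extended the method of [3] to sums of monotone M$^\natural$-concave functions. Both papers relax each summand to
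$$g^+(y)=\max\Big\{\sum_S\alpha_Sg(S):\ \alpha\ge0,\ \sum_S\alpha_S\le1,\ \sum_{S\ni j}\alpha_S\le y_j\ \ \forall j\Big\}.$$

**Dimension functions:** Subspaces $V_j\subseteq K^D$, $j\in N$, define $g(S)=\dim\sum_{j\in S}V_j$. One example is the number of vertices minus the number of components of a set of hyperedges. Another is the multiset multicover term $\min\{b,\sum_{j\in S}a_j\}$ with integers given in unary; here $V_j$ is spanned by its own $a_j$ points on the moment curve in $\mathbb Q^b$. Dimension functions need not be sums of the previous two types (Section 4). We relax them to
$$g^\circ(y)=\min_{U}\Big(\dim U+\sum_jy_j\,\delta_j(U)\Big),\qquad \delta_j(U)=\dim(U+V_j)-\dim U,$$
where $U$ ranges over all subspaces of $K^D$. Allowing only the subspaces $U=\sum_{j\in S}V_j$ would give the extension $g^*$, which is NP-hard to compute [3]. The larger domain makes the minimization tractable.

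We call $f=\sum_{i=1}^mc_ig_i$ a *rank sum* if the $c_i$ are non-negative rationals and each $g_i$ is one of the following:

- a monotone M$^\natural$-concave function with $g_i(\emptyset)=0$ and rational values, given by a value oracle;
- a dimension function, given by bases of the subspaces over $\mathbb Q$ or a finite field.

Replacing each $g_i$ by $g_i^+$ or $g_i^\circ$, respectively, defines the relaxation $\tilde f$. For sums of weighted rank functions, $\tilde f$ is the LP objective of [3].

**Randomized algorithms:** The algorithm of [3] maximizes $\tilde f$ and then applies the pipage rounding of Ageev and Sviridenko [1]. The rounding is steered by $F(y)=\mathbf E[f(\hat y)]$, where $\hat y$ rounds the coordinates of $y$ independently. For coverage functions $F$ has a product formula, and the algorithm of [1] is deterministic. Already for a graphic matroid, a partial derivative of $F$ is the probability that two vertices are disconnected, which is #P-hard to compute [24]. Accordingly, [3] samples $F$ or rounds at random. The later $(1-1/e)$-approximations for all monotone submodular functions [4, 7] are randomized as well.

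**Deterministic algorithms:** Buchbinder and Feldman [2] obtain $1-1/e-\epsilon$ deterministically for every monotone submodular function, and Terao [22] improves the dependence on $n$. Both query bounds contain a factor $2^{O(1/\epsilon)}$, so in polynomial time they give $1-1/e-O(1/\log n)$. To our knowledge, nothing better was known for sums of weighted rank functions.

The passage from [1] to [3] thus kept the linear program but lost the explicit potential. Can the potential be recovered? We show that it can, with the following consequence.

**Theorem 1.** *Given a rank sum $f$ and a matroid $\mathcal M$, a deterministic polynomial time algorithm finds $S\in\mathcal I$ with*
$$f(S)\ge(1-1/e)\max_{y\in P(\mathcal M)}\tilde f(y)\ge(1-1/e)\,\mathrm{OPT}.$$

The potential is a one-dimensional average of the relaxation itself.

**Lemma 1.** *Let $f$ be a rank sum. For $y\in[0,1]^N$ put $\lambda_j(y)=-\ln(1-y_j)\in[0,\infty]$ and*
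$$\Phi(y)=\int_0^\infty s\,e^{-s}\,\tilde f\Big(\frac{\lambda(y)}{s}\wedge\mathbf 1\Big)\,ds.\tag{1}$$
*Then $\Phi$ agrees with $f$ on $\{0,1\}^N$, is convex along every direction $e_j-e_k$, and satisfies $(1-1/e)\tilde f\le\Phi\le F$. It can be computed deterministically, with additive error $\epsilon\max_jf(j)$, in time polynomial in the input size and $1/\epsilon$.*

The potential also lets us round for many objectives at once. The randomized lower-tail bounds of [5, 12] are centered at $F(y)$. We obtain a deterministic counterpart centered at the LP guarantee $(1-1/e)\tilde f(y)$.

**Theorem 2.** *Let $f_1,\dots,f_k$ be rank sums with $f_i(j)\le1$ for all $i,j$, and let $y\in P(\mathcal M)$ be rational. Suppose we are given rationals $0\le\mu_i\le(1-1/e)\tilde f_i(y)$ and $\theta_i\in(0,1]$ with $\sum_ie^{-\theta_i^2\mu_i/2}\le1/2$. Then a deterministic polynomial time algorithm finds $S\in\mathcal I$ with $f_i(S)\ge(1-\theta_i)\mu_i$ for all $i$.*

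Two of our ingredients have close relatives elsewhere. Exponentially weighted averages over scales occur in online allocation, in the submodular water levels of Hathcock et al. [13] and the auxiliary objective of Patton [18]. Our contribution here is that (1) has the convexity needed for pipage rounding. Optimization over all subspaces through non-commutative rank is known from Brascamp–Lieb polytopes [9], fractional matroid parity [17] and fractional subspace packing [14]. We compute $g^\circ$ by a blow-up of the kind used in [9].

### 1.1 Preliminaries

We write $f(j)$ for $f(\{j\})$, $e_j$ for a unit vector, and $\vee,\wedge$ for the coordinatewise maximum and minimum. A function $H$ of a real vector is *submodular* if $H(x\vee x')+H(x\wedge x')\le H(x)+H(x')$.

Let $r$ be the rank function of $\mathcal M$. The matroid polytope is $P(\mathcal M)=\{y\ge0:y(A)\le r(A)\ \forall A\subseteq N\}$, and the base polytope $B(\mathcal M)$ is its face $y(N)=r(N)$. A set $A$ is *tight* if $y(A)=r(A)$. Tight sets are closed under union and intersection. Submodular function minimization lets us separate over these polytopes, and raise a point of $P(\mathcal M)$ to one of $B(\mathcal M)$, in polynomial time [20].

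The input size includes $n$, the number of summands, all explicit data, and a bound on the encoding length of oracle values.

## 2 Pipage Rounding with a Potential

We use the following form of the procedure in [1, 3].

**Lemma 2.** *Let $y\in B(\mathcal M)$ be rational. While $y$ is not integral, one can compute in polynomial time a segment of $B(\mathcal M)$ through $y$, parallel to some $e_j-e_k$, and move $y$ to either endpoint. Whichever endpoints are chosen, $y$ is integral after at most $2n$ steps.*

*Proof.* Maintain a chain $\emptyset=T_0\subset\dots\subset T_\ell=N$ of tight sets, starting with $\ell=1$. Each $y(T_a\setminus T_{a-1})$ is an integer. So if $y$ is not integral, some layer $T_a\setminus T_{a-1}$ contains two fractional coordinates $j,k$. Intersect the line through $y$ in direction $e_j-e_k$ with $B(\mathcal M)$. The chain stays tight on this segment.

At the endpoint in direction $e_j-e_k$, either $y_k=0$ or some tight set $A$ contains $j$ but not $k$. In the latter case insert $T_{a-1}\cup(A\cap T_a)$ into the chain. The other endpoint is symmetric. Every step makes a coordinate integral or lengthens the chain, and integral coordinates never move. Hence there are at most $2n$ steps.

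The step length and $A$ are found by minimizing $r(A)-y(A)$ subject to $j\in A$, $k\notin A$. A common denominator of the initial coordinates remains one throughout. ∎

Suppose $H$ is convex along all directions $e_j-e_k$. Then moving to the better endpoint never decreases $H$. If $H$ is evaluated with additive error $\eta$, the total loss is at most $4n\eta$. Unlike $F$, our potential is not multilinear, so we need a different test for this convexity.

**Lemma 3.** *A continuous function $H$ on $[0,1]^N$ that is submodular and convex in each coordinate is convex along every direction $e_j-e_k$.*

*Proof.* Let $t>0$ and $y\pm t(e_j-e_k)\in[0,1]^N$. Submodularity gives
$$H(y+te_j-te_k)+H(y)\ge H(y+te_j)+H(y-te_k),$$
$$H(y-te_j+te_k)+H(y)\ge H(y-te_j)+H(y+te_k).$$
By convexity in each coordinate, the right-hand sides sum to at least $4H(y)$. This proves midpoint convexity, which suffices by continuity. ∎

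## 3 Regular extensions and their potentials

We now isolate the properties of $\tilde f$ that make (1) work. For $\tilde f:\mathbb R_+^N\to\mathbb R_+$ and $s>0$, put
$$R(s,\lambda)=s\,\tilde f(\lambda/s).$$
We call $\tilde f$ a *regular extension* of $f$ if the following hold.

- **(R1)** $\tilde f$ is concave, $\tilde f(\mathbf 1_S)=f(S)$, $\tilde f(y)=\tilde f(y\wedge\mathbf 1)$, and $0\le\tilde f(y+\epsilon e_j)-\tilde f(y)\le\epsilon f(j)$ for $\epsilon\ge0$.
- **(R2)** $\tilde f$ is submodular.
- **(R3)** For all $s>0$, $\lambda\ge0$, $j\in N$ and $h,\epsilon\ge0$,
$$R(s+h,\lambda+(h+\epsilon)e_j)-R(s+h,\lambda+he_j)\ \ge\ R(s,\lambda+\epsilon e_j)-R(s,\lambda).$$

One may think of $R(s,\lambda)$ as the welfare of $s$ identical buyers who share a supply $\lambda$. Then (R3) says that adding buyers, together with one unit of $j$ for each, does not lower the price of $j$.

We call $\tilde f$ *efficient* if it has two further properties. First, on $[0,1]^N$ it is the minimum of a finite family of affine functions $c+p\cdot y$, with $p\ge0$ and polynomial encoding length. Second, for $y\in[0,1]^N$ with $qy$ integral, a member attaining the minimum can be found in time polynomial in the input size and the integer $q$.

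Regularity and efficiency are preserved by non-negative combinations and by restricting the ground set. For the rest of this section, let $\tilde f$ be regular and let $W=\max_jf(j)$.

**The potential $\Phi$:** By (R1),
$$R(s+s',\lambda+\lambda')\ge R(s,\lambda)+R(s',\lambda'),\qquad 0\le R(s+h,\lambda)-R(s,\lambda)\le hf(N).\tag{2}$$
Also, $R(s,\lambda)$ depends only on $\lambda\wedge s\mathbf 1$, so we may allow $\lambda_j=\infty$. Formula (1) now reads
$$\Phi(y)=G(\lambda(y)),\qquad G(\lambda)=\int_0^\infty e^{-s}R(s,\lambda)\,ds.$$

**Lemma 4.** *$\Phi$ is a continuous submodular extension of $f$. It is convex in each $y_j$, with slopes in $[0,f(j)]$. Consequently it is convex along every $e_j-e_k$, and $\Phi\le F$.*

*Proof.* Continuity follows from dominated convergence, since $0\le R(s,\lambda)\le sf(N)$. At $y=\mathbf 1_S$ we have $R(s,\lambda(y))=sf(S)$, so $\Phi(y)=f(S)$. Submodularity is preserved by integration and by increasing changes of the individual coordinates, so it follows from (R2).

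Fix all coordinates except $j$. By continuity we may assume that they are less than $1$. Let $\gamma(t)$ be the value of $G$ at $\lambda_j=t$. This function is concave, non-decreasing and Lipschitz.

In the integral for $\gamma(t+h+\epsilon)-\gamma(t+h)$, discard the range $s\le h$, whose contribution is non-negative. On the rest, substitute $s+h$ for $s$ and apply (R3). We obtain
$$\gamma(t+h+\epsilon)-\gamma(t+h)\ge e^{-h}\big(\gamma(t+\epsilon)-\gamma(t)\big).$$
Hence $e^t\gamma'(t)$ is non-decreasing, where $\gamma'$ is the right derivative. But $e^t\gamma'(t)$ is exactly the right derivative of $\Phi$ in $y_j$ at $y_j=1-e^{-t}$. So $\Phi$ is convex in $y_j$.

Raising $\lambda_j$ from $t$ to $t+\epsilon$ leaves $R(s,\lambda)$ unchanged for $s\le t$, and raises it by at most $\epsilon f(j)$ otherwise. Thus $e^t\gamma'(t)\le f(j)$.

Lemma 3 now gives convexity along $e_j-e_k$. Jensen's inequality, applied one coordinate at a time, gives $\Phi\le F$. ∎

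Next we bound $\Phi$ from below. The second term in the bound will pay for all numerical errors.

**Lemma 5.** *For every $y\in[0,1]^N$,*
$$\Phi(y)\ge\Big(1-\frac1e\Big)\tilde f(y)+\frac{\max\{\tilde f(y)-W/4,\,0\}}{25n}.$$

*Proof.* Obtain $z$ from $y$ by setting to zero all coordinates below $1/(4n)$. Then $\tilde f(z)\ge\max\{\tilde f(y)-W/4,0\}$. Put $\tau=1/(8n)$. Since $-\ln(1-u)\ge u+u^2/2$, we have $\lambda(y)\ge y+\tau z$.

For $s\le1$, we get $R(s,\lambda(y))\ge R(s,sy)=s\tilde f(y)$. For $s>1$ and $t=\min\{s-1,\tau\}$, (2) gives
$$R(s,\lambda(y))\ge R(1+t,y+tz)\ge\tilde f(y)+t\tilde f(z).$$
Integrating against $e^{-s}$,
$$\Phi(y)\ge(1-1/e)\tilde f(y)+e^{-1}(1-e^{-\tau})\tilde f(z).$$
Finally, $e^{-1}(1-e^{-\tau})\ge\tau e^{-9/8}\ge1/(25n)$. ∎

**Computation:** Efficiency provides values of $\tilde f$ only at points with small denominators. The next two lemmas show that this is enough.

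**Lemma 6.** *If $\tilde f$ is efficient, then $\Phi$ can be computed at a rational point with additive error $\epsilon W$, in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Let $q=\lceil4n/\epsilon\rceil$, and take an integer $T=O(\log q)$ with $(T+1)e^{-T}\le1/q$. Since $f(N)\le nW$, the range $s>T$ contributes at most $nW/q$ to $G(\lambda)$.

Compute non-negative integers $b_j$ with $|b_j/q-\min\{\lambda_j,T\}|\le1/q$. Let $a\le qT$ be a positive integer and let $s\in((a-1)/q,a/q]$. By (R1) and (2), $R(s,\lambda)$ is within $2nW/q$ of
$$R(a/q,b/q)=(a/q)\,\tilde f\big((b/a)\wedge\mathbf 1\big).$$
Sum these $qT$ values with weights $e^{-(a-1)/q}-e^{-a/q}$. The error is at most $3nW/q\le3\epsilon W/4$. Polynomially many digits of the weights keep the remaining error below $\epsilon W/4$. ∎

**Lemma 7.** *Let $\tilde f_1,\dots,\tilde f_k$ be efficient regular extensions of functions whose singleton values are at most $W>0$, and let $H=\min_i\tilde f_i$. In time polynomial in the input size and $1/\epsilon$, one can find $y\in B(\mathcal M)$ with $H(y)\ge\max_{P(\mathcal M)}H-\epsilon W$.*

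*Proof.* By monotonicity the maximum is attained on $B(\mathcal M)$. Let $q=\lceil2n/\epsilon\rceil$. For each multiple $v$ of $\epsilon W/2$ in $[0,nW]$, consider
$$K_v=\{y\in B(\mathcal M):H(y)\ge v\}.$$
This polytope is defined by inequalities of polynomial encoding length. Given a separation oracle, the ellipsoid method finds a point in it or proves it empty in polynomial time [10].

We answer a query $y$ as follows. If $y\notin B(\mathcal M)$, return a violated constraint. Otherwise round $y$ up to a vector $y'$ of multiples of $1/q$. If $H(y')<v$, efficiency gives an inequality $c+p\cdot x\ge v$ that is valid for $K_v$ and violated by $y'$. It is also violated by $y$, because $p\ge0$. If $H(y')\ge v$, stop and return $y$, which satisfies $H(y)\ge v-\epsilon W/2$.

A point is returned whenever $K_v\ne\emptyset$. Output the point returned for the largest $v$. ∎

**Theorem 3.** *Given an efficient regular extension $\tilde f$ of $f$, a deterministic polynomial time algorithm finds $S\in\mathcal I$ with $f(S)\ge(1-1/e)L$, where $L=\max_{P(\mathcal M)}\tilde f$.*

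*Proof.* Delete the loops of $\mathcal M$, so that $W\le L$. We may assume $W>0$. Let $\epsilon=1/(250n^2)$.

Lemma 7 gives $y\in B(\mathcal M)$ with $\tilde f(y)\ge L-\epsilon W\ge3W/4$. Round $y$ by Lemma 2, always taking the endpoint with the larger estimate of $\Phi$ from Lemma 6. By Lemmas 4 and 5, the resulting base $S$ satisfies
$$f(S)\ge\Phi(y)-4n\epsilon W\ge\Big(1-\frac1e\Big)L+\frac{W}{50n}-5n\epsilon W=\Big(1-\frac1e\Big)L.\qquad∎$$

## 4 Sums of M$^\natural$-concave and dimension functions

Theorem 1 and Lemma 1 follow from Section 3 once we show that $g^+$ and $g^\circ$ are efficient and regular.

**M$^\natural$-concave functions:** We use two standard facts about an M$^\natural$-concave function $g$ [16]. The function $\pi(p)=\max_S(g(S)-p(S))$ is submodular on $\mathbb R^N$, by the conjugacy theorem of discrete convex analysis. A maximizing set $S$ can be found in polynomial time by the greedy algorithm.

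**Lemma 8.** *If $g$ is monotone and M$^\natural$-concave with $g(\emptyset)=0$, then $g^+$ is an efficient regular extension of $g$.*

*Proof.* Property (R1) follows from the LP defining $g^+$. For its last inequality, note that deleting $j$ from sets of total weight $\epsilon$ costs at most $\epsilon g(j)$.

By LP duality,
$$g^+(y)=\min\{c+p\cdot y:\ p\ge0,\ c+p(S)\ge g(S)\ \forall S\}=\min_{p\ge0}\big(\pi(p)+p\cdot y\big).$$
The greedy algorithm separates the constraints, so an optimal vertex can be found in polynomial time [10]. Hence $g^+$ is efficient.

For (R2), let $p,p'$ be optimal for $y,y'$. Add the inequalities
$$\pi(p)+\pi(p')\ge\pi(p\wedge p')+\pi(p\vee p'),$$
$$p\cdot y+p'\cdot y'\ge(p\wedge p')\cdot(y\vee y')+(p\vee p')\cdot(y\wedge y').$$
The resulting right-hand side is at least $g^+(y\vee y')+g^+(y\wedge y')$.

For (R3), observe that $R(s,\lambda)$ is the value of the primal LP with total weight at most $s$ and marginals at most $\lambda$. Take an optimal solution for $R(s+h,\lambda+he_j)$, and pad it with the empty set to total weight $s+h$. Since $g$ is monotone, we may add $j$ to sets until those containing $j$ have weight at least $h$.

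Split off a part of weight exactly $h$, all of whose sets contain $j$. Let $v$ be its value and $u$ its vector of marginals. Then $\lambda'=\lambda+he_j-u$ satisfies $0\le\lambda'\le\lambda$ and $\lambda'_j=\lambda_j$. The remaining part is feasible for $R(s,\lambda')$, so
$$R(s+h,\lambda+he_j)\le v+R(s,\lambda').$$
Combining the part we split off with an optimal solution for $R(s,\lambda'+\epsilon e_j)$ gives
$$R(s+h,\lambda+(h+\epsilon)e_j)\ge v+R(s,\lambda'+\epsilon e_j).$$
The left-hand side of (R3) is therefore at least $R(s,\lambda'+\epsilon e_j)-R(s,\lambda')$. By (R2) applied to $\lambda'+\epsilon e_j$ and $\lambda$, this is at least $R(s,\lambda+\epsilon e_j)-R(s,\lambda)$. ∎

For the rank function of a loopless matroid and $y\in(0,1)^N$, the potential has a closed form. Let $B_1,B_2,\dots$ be the blocks of the principal partition with respect to $\lambda(y)$, and let $\rho_1,\rho_2,\dots$ be their rank increments [8, 13]. Then $R(s,\lambda)=\sum_a\min\{s\rho_a,\lambda(B_a)\}$, and so
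$$\Phi(y)=\sum_a\rho_a\Big(1-\prod_{j\in B_a}(1-y_j)^{1/\rho_a}\Big).$$
In rank one this is the potential of [1].

**Dimension functions:** These are not covered by Lemma 8. Let $V_0$ be a plane, let $V_1,V_2,V_3$ be distinct lines in it, and let $f$ be their dimension function. Suppose $f$ is a sum of monotone submodular functions vanishing at $\emptyset$.

Each summand $g$ must be tight in every monotonicity or submodularity inequality that is tight for $f$. Hence $g(0)=g(N)$ and $g(j)+g(k)=g(\{j,k\})=g(N)$ for $1\le j<k\le3$. This makes $g$ a multiple of $f$. However, $f$ violates M$^\natural$-concavity at $X=\{0\}$, $Y=\{1,2\}$.

To compute $g^\circ$ we use the constructive algorithms for non-commutative rank [15, 11]. Given linear maps $A_1,\dots,A_t:X\to X'$ over $\mathbb Q$ or a finite field, they find in deterministic polynomial time a subspace $Y\subseteq X$ minimizing
$$\operatorname{codim}Y+\dim\textstyle\sum_iA_iY.\tag{3}$$
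Regularity comes from a lattice argument in the style of Topkis [23].

**Lemma 9.** *If $g$ is a dimension function over $\mathbb Q$ or a finite field, then $g^\circ$ is an efficient regular extension of $g$.*

*Proof.* We have $\delta_j(U)=\dim V_j-\dim(V_j\cap U)$. So $\delta_j$ is non-increasing in $U$ and takes values in $[0,g(j)]$. Since $V_j\cap(U+U')\supseteq(V_j\cap U)+(V_j\cap U')$,
$$\delta_j(U)+\delta_j(U')\ge\delta_j(U+U')+\delta_j(U\cap U').\tag{4}$$

*(R1).* The function $g^\circ$ is a minimum of finitely many affine functions, with integer coefficients at most $D$ and slopes in $[0,g(j)]$. If $y_j\ge1$, replacing $U$ by $U+V_j$ does not increase the expression being minimized. We may therefore require $U\supseteq V_j$ whenever $y_j\ge1$. This gives $g^\circ(y)=g^\circ(y\wedge\mathbf 1)$ and $g^\circ(\mathbf 1_S)=g(S)$.

*(R2).* Let $U,U'$ be optimal for $y,y'$. By (4) and the monotonicity of $\delta_j$,
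$$y_j\delta_j(U)+y'_j\delta_j(U')\ge(y_j\vee y'_j)\,\delta_j(U+U')+(y_j\wedge y'_j)\,\delta_j(U\cap U').$$
Sum over $j$ and add $\dim U+\dim U'=\dim(U+U')+\dim(U\cap U')$.

*(R3).* Put $C(U)=s\dim U+\sum_k\lambda_k\delta_k(U)$. For all $h,\epsilon\ge0$,
$$R(s+h,\lambda+(h+\epsilon)e_j)=\min_U\big[C(U)+h\dim(U+V_j)+\epsilon\,\delta_j(U)\big].$$
Let $U$ attain this minimum, and let $U'$ minimize $C$. By (4), $C(U)+C(U')\ge C(U\cap U')+C(U+U')$. Moreover, $\dim(U+V_j)$ is non-decreasing in $U$, while $\delta_j$ is non-increasing. Hence
$$\begin{aligned}
&R(s+h,\lambda+(h+\epsilon)e_j)+R(s,\lambda)\\
&\quad\ge\big[C(U\cap U')+h\dim((U\cap U')+V_j)\big]+\big[C(U+U')+\epsilon\,\delta_j(U+U')\big]\\
&\quad\ge R(s+h,\lambda+he_j)+R(s,\lambda+\epsilon e_j).
\end{aligned}$$

*Efficiency.* Let $y=b/q$ with $b\in\{0,\dots,q\}^N$. Put $X=\bigoplus_jV_j^{\,b_j}$ and $X'=(K^D)^q$. For each summand of $X$ and each of the $q$ summands of $X'$, take the map that includes the former in the latter and vanishes on the other summands of $X$.

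Given $Y\subseteq X$, let $U_Y$ be the span of all components of all vectors in $Y$. The images of $Y$ span $U_Y^{\,q}$, and $Y\subseteq\bigoplus_j(V_j\cap U_Y)^{b_j}$. So (3) is at least $q\dim U_Y+\sum_jb_j\delta_j(U_Y)$.

Conversely, for any $U$, the choice $Y=\bigoplus_j(V_j\cap U)^{b_j}$ makes (3) at most $q\dim U+\sum_jb_j\delta_j(U)$. Thus the minimum of (3) is $q\,g^\circ(y)$, and a minimizer $Y$ yields an optimal subspace $U_Y$. The construction has size polynomial in the input size and $q$. ∎

This completes the proofs of Theorem 1 and Lemma 1.

## 5 Rounding for Many Objectives

Harvey and Olver [12] showed that a pessimistic estimator [19] can steer pipage rounding if it is computable and concave along the directions $e_j-e_k$. We build such an estimator from $\Phi$.

Let $f$ be a rank sum with $f(j)\le1$ for all $j$, and let $\theta\in(0,1]$. Define
$$\sigma(t)=-\frac1\theta\ln\big(1-(1-e^{-\theta})t\big),\qquad \Psi(y)=\exp\big(-\theta\,\Phi(\sigma(y))\big).$$
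Here $\sigma$ is an increasing bijection of $[0,1]$, applied to each coordinate.

**Lemma 10.** *$\Psi$ is concave along every $e_j-e_k$. Moreover, $\Psi(\mathbf 1_S)=e^{-\theta f(S)}$ and*
$$\Psi(y)\le\exp\big(-\theta(1-\theta/2)(1-1/e)\tilde f(y)\big).$$

*Proof.* By Lemma 4, as a function of one coordinate $t$, $\Phi$ is a supremum of affine functions $\alpha+\beta t$ with $0\le\beta\le1$. So, as a function of $y_j$, $\Psi$ is an infimum of functions $e^{-\theta\alpha}(1-(1-e^{-\theta})y_j)^\beta$. These are concave, and hence so is $\Psi$ in $y_j$.

Next let $a,b,c,d$ be the values of $\theta\,\Phi\circ\sigma$ at $x\wedge x'$, $x$, $x'$ and $x\vee x'$. Then $a\le b$, $a\le c$ and $d\le b+c-a$. Therefore
$$e^{-a}+e^{-d}-e^{-b}-e^{-c}\ge e^{-a}(1-e^{a-b})(1-e^{a-c})\ge0.$$
Thus $-\Psi$ is submodular, and Lemma 3 applies to it.

The values at integral points follow from $\sigma(0)=0$ and $\sigma(1)=1$. Finally, $\sigma(t)\ge(1-e^{-\theta})t/\theta\ge(1-\theta/2)t$. By Lemma 5 and (R1), $\Phi(\sigma(y))\ge(1-1/e)(1-\theta/2)\tilde f(y)$. ∎

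*Proof of Theorem 2.* Raise $y$ to a point of $B(\mathcal M)$; this preserves the hypotheses. Let $\Psi_i$ be the estimator for $f_i$ and $\theta_i$, and put
$$E(y)=\sum_ie^{\theta_i(1-\theta_i)\mu_i}\,\Psi_i(y).$$
By Lemma 10, initially $E(y)\le\sum_ie^{-\theta_i^2\mu_i/2}\le1/2$.

By Lemma 6 and the slope bound in Lemma 4, we can estimate $E$ within a factor $e^{1/(10n)}$ in polynomial time. Apply Lemma 2, always taking the endpoint with the smaller estimate. Since $E$ is concave on each segment, a step multiplies it by at most $e^{1/(5n)}$.

The final base $S$ therefore has $E(\mathbf 1_S)\le e^{2/5}/2<1$. Every term of the sum is then below $1$, which means $f_i(S)>(1-\theta_i)\mu_i$ for all $i$. ∎

**Corollary 1.** *Let $f_1,\dots,f_k$ be rank sums with singleton values at most $1$, and let $V=\max_{S\in\mathcal I}\min_if_i(S)$. A deterministic polynomial time algorithm finds $S\in\mathcal I$ with*
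$$\min_if_i(S)\ge(1-1/e)V-O\big(\sqrt{V\ln(2k)}\big).$$

*Proof.* We may assume that $V$ exceeds a large constant times $\ln(2k)$, since otherwise any independent set will do. Lemma 7 gives $y$ with $\min_i\tilde f_i(y)\ge V-1$. By evaluating the $\tilde f_i$ at $y$ rounded down to multiples of $1/n$, we find a rational $\mu$ with
$$(1-1/e)V-3\le\mu\le(1-1/e)\min_i\tilde f_i(y).$$
Apply Theorem 2 with $\mu_i=\mu$ and a common rational $\theta_i$ between $\sqrt{2\ln(2k)/\mu}$ and twice that number. Every $f_i(S)$ is then at least $\mu-2\sqrt{2\mu\ln(2k)}$. This expression increases with $\mu$ in our range, and the claim follows. ∎

## 6 Conclusions

For rank sums, the relaxation $\tilde f$ supplies its own rounding potential, and the optimal ratio $1-1/e$ needs neither sampling nor a loss of $\epsilon$. Through the partition matroid reduction in [3], the same holds for welfare maximization when every utility is a rank sum. The inequalities $(1-1/e)\tilde f\le\Phi\le F$ also refine the bound $F\ge(1-1/e)\tilde f$ of [3], without using Poisson clocks.

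The method needs access to the summands or the subspaces, and does not apply to a function given only by a value oracle. The potential can also be smaller than $F$, as it is for uniform matroids of large rank. So it does not recover every guarantee of randomized pipage rounding. We do not know which monotone submodular functions have regular extensions. Entropy functions, which include dimension functions over finite fields up to scaling, are a natural next case.
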